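# Tight Power Laws for Distributed Learning in Linear Dynamic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourcing platforms learn about a path only while users travel on it. For this setting, Li and Duan state that myopic routing has price of anarchy (PoA) at least 2, that optimal routing learns the hazard probability, and that an informational mechanism achieves PoA below 5/4. We study their game with linear latency dynamics, constant arrivals, independent hazards, initially empty paths, and Bayesian users who know the time slot. We consider hazard probabilities at which an unobserved path's expected latency grows, while full-crowd reports typically bring it down. One exponent $\kappa\in(0,1)$ then governs all three questions. Let $\ell_0$ be the safe path's latency and $\rho$ the discount factor.

With one stochastic path and a known hazard probability, the myopic PoA is $\Theta((1-\rho)^{-\kappa})$ as $\rho\to1$. Myopic users supply $\Theta(\ell_0^\kappa)$ reports in expectation, and the best informational mechanism obtains $\Theta(\ell_0^{\kappa/(1-\kappa)})$. With $M\ge2$ paths and a known hazard probability, suppose that more than $(M-1)^2$ users arrive per slot but their reports cannot sustain two paths. For fixed $\rho$ near 1 and large $\ell_0$, the best informational mechanism then costs $\ell_0^{(1-\kappa)-(1-\kappa)^M\pm\varepsilon}$ times the optimum.

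## I. Introduction

A navigation platform depends on its users for fresh information, and each user who supplies a report also leaves congestion behind. Li and Duan [1], [2] model both effects on a network with one safe path and $M$ stochastic paths. They give a lower bound of 2 on the myopic PoA. They also state that the social optimum learns the long-run hazard probability, and that their combined hiding and probabilistic recommendation (CHAR) mechanism has PoA below 5/4.

Larger bounds are known in neighboring models. The myopic PoA is $1/(1-\rho)$ when path costs are exogenous [3], and a similar lower bound holds with single arrivals and endogenous congestion [4]. Both use instances whose hazard process is tuned to an extreme. In a queueing model, informational mechanisms have unbounded PoA [5]. Incomplete learning is classical for discounted bandits [6] and also occurs in routing games [7], [8]. These works do not determine how long a congestible path stays in use, or how the resulting loss depends on the accuracy of reports.

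We answer these questions for a fixed hazard process. There are two technical issues. The first is to *bound the useful life of a path under every adaptive choice of crowd size*. We use a potential function built on the tail exponent of random linear recursions, due to Kesten [9] and Goldie [10]. The second is to *find how much of this life selfish users can be persuaded to deliver*. Our mechanisms pool good and bad histories under one recommendation, an idea of Kremer, Mansour and Perry [11].

Our contributions, under the model and condition (C1) of Section II, are as follows.

- *Exact order of the myopic PoA.* For $M=1$ and a known hazard probability, the PoA is $\Theta((1-\rho)^{-\kappa})$ (Theorem 1). A threshold mechanism reduces it to a constant (Proposition 1).
- *Exact limit of incentivized learning.* In the same setting, information design raises the expected number of reports from order $\ell_0^\kappa$ to order $\ell_0^{\kappa/(1-\kappa)}$, and no further. The upper bounds extend to every $M$ and to unknown hazard probabilities that are at least as large (Theorem 2).
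- *A polynomial loss for every informational mechanism.* For $M\ge2$ and a known hazard probability, under a further condition (C2), the best mechanism costs about $\ell_0^{1-\kappa}$ and the optimum about $\ell_0^{(1-\kappa)^M}$, for $\rho$ near 1 (Theorem 3).

All proofs are in the Appendix.

## II. System Model

### A. Dynamic Congestion Model

In each slot $t=1,2,\dots$, exactly $N$ atomic users arrive, and $n_i(t)$ of them take path $i\in\{0,\dots,M\}$. A user pays $\ell_0+n_0(t)$ on safe path 0. On stochastic path $i$ he pays
$$\ell_i(t)+n_i(t)+V(n_i(t-1)),$$
where the error cost $V$ is finite, nonnegative and nonincreasing. We use the linear dynamics from the proof of [1, Theorem 1]:
$$\ell_i(t+1)=\alpha_i(t)\big(\ell_i(t)+n_i(t)\big),\qquad \ell_i(1)=0,\quad n_i(0)=0 .$$
Given the hazard probability $\bar x$, the coefficients $\alpha_i(t)$ are independent. Each equals $\alpha_H>1$ with probability $\bar x$, and $\alpha_L\in[0,1)$ otherwise. The value $\bar x$ has a common prior, which may be a point mass.

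### B. Distributed Learning Model

If $n\ge1$ users take path $i$, the platform receives one fused report $y_i(t)\in\{0,1\}$. Given the coefficients, reports are independent. A report equals 1 with probability $q_H(n)$ under $\alpha_H$ and $q_L(n)$ under $\alpha_L$. We assume $0<q_L(n)<q_H(n)<1$, with $q_H$ nondecreasing and $q_L$ nonincreasing. The platform learns nothing else about the coefficients. We use exact conditional expectations, whereas [1] reuses each slot's posterior hazard belief as the next slot's prior.

Fix $\theta\in(0,1)$ and let $a=\theta\alpha_H+(1-\theta)\alpha_L$. Let $A_n(y)$ be the posterior mean of $\alpha_i(t)$ after a report $y$ from $n$ users when $\bar x=\theta$, and put $A_0=a$. Expectations of $A_n$ alone are taken under $\bar x=\theta$. Define
$$m_i(t+1)=A_{n_i(t)}(y_i(t))\,\big(m_i(t)+n_i(t)\big),\qquad m_i(1)=0. \tag{1}$$

**Lemma 1.** *For all $n$ and $\lambda\in[0,1]$, we have $\mathbb EA_n=a$ and $\mathbb EA_n^\lambda\ge\mathbb EA_N^\lambda$. Given the history and $\bar x$, the expected value of $\ell_i(t)$ is at least $m_i(t)$ if $\bar x\ge\theta$, and at most $m_i(t)$ if $\bar x\le\theta$.*

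Throughout, we assume
$$\mathbb E\ln A_N<0<\ln a. \tag{C1}$$
Thus an idle path's expected latency grows by the factor $a$, while full-crowd reports typically shrink it. By strict Jensen, (C1) holds whenever $a$ is slightly above 1.

The function $\lambda\mapsto\mathbb EA_N^\lambda$ is strictly convex. It equals 1 at $\lambda=0$, with negative slope, and equals $a>1$ at $\lambda=1$. Hence there is a unique $\kappa\in(0,1)$ with
$$\mathbb EA_N^\kappa=1. \tag{2}$$
For $\rho\in(1/a,1]$, define $s\in[\kappa,1)$ by $\rho\,\mathbb EA_N^s=1$. The slope at $\kappa$ is positive, so $s-\kappa=O(1-\rho)$.

We write
$$H=\frac1{1-\rho},\qquad L=\ell_0-N-V(0),\qquad m_0=\min_{n,y}A_n(y)\in(0,1).$$
Once path $i$ has been used, $m_i(t)\ge m_0$ forever. Constants may depend on $\alpha_H,\alpha_L,\theta,q_H,q_L,V,N$ and $M$. They do not depend on $\ell_0$, and they depend on $\rho$ only in Theorem 3.

## III. Problem Formulations and Policies Comparison

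### A. Problem Formulation

A policy chooses each allocation from the past history and independent randomness. Its cost is the expected sum of all users' costs, with slot $t$ weighted by $\rho^{t-1}$. Let $C^*$ be the minimum cost.

An *informational mechanism* commits to a rule for sending each user a private, possibly random message based on the history. Users live for one slot, know $t$ and the rule, and play a Bayes–Nash equilibrium. Our impossibility results hold for every equilibrium, and our constructions exhibit one. The *myopic policy* is any equilibrium under full disclosure, and its cost is $C^{(m)}$.

A user can always pay at most $\ell_0+N$ on path 0. Every mechanism therefore costs at most $N(\ell_0+N)H$ and satisfies
$$\mathbb E[n_i(t)\ell_i(t)]\le(\ell_0+N)\,\mathbb E[n_i(t)]\qquad(i\ge1). \tag{3}$$
Myopic users never take a path whose expected latency exceeds $\ell_0+N$. If $M=1$, they all take path 1 whenever its expected latency is at most $L$.

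### B. The Life of One Path

Fix a path $i$ and a level $B\ge N$. Call slot $t$ *idle* if $n_i(t)=0$. Otherwise, call it *cheap* if $m_i(t)\le B$ and *dear* if $m_i(t)>B$. Let $U_I,U_C,U_D$ be the expected numbers of such slots among $1,\dots,T$, with slot $t$ weighted by $\rho^{t-1}$.

**Lemma 2.** *There are constants $\rho_0\in(1/a,1)$ and $C_0$ with the following property. Let $\bar x\ge\theta$ and $\rho\in[\rho_0,1]$. For every policy and every initial value $m_i(1)\in\{0\}\cup[m_0,\infty)$,*
$$U_C\le C_0B^s\big(U_D+(1-\rho)U_I+\rho^T\big). \tag{4}$$
*If $\rho<1$, we may take $T=\infty$.*

Roughly, after every $B^s$ cheap slots a policy must pay for a dear slot or give the path up. The next lemma shows that a threshold rule attains this trade-off.

**Lemma 3.** *Let $B\ge N$ and $m_i(1)=u\le B$. Send all users to path $i$ before slot $\tau=\min\{t:m_i(t)>B\}$.*

*(i) If $\bar x=\theta$ and $\rho\in[\rho_0,1)$, then*
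$$\mathbb E\rho^{\tau-1}=O\big((u^s+H)B^{-s}\big),\qquad \mathbb E\sum_{t<\tau}\rho^{t-1}m_i(t)=O\big((u^s+H)B^{1-s}\big).$$

*(ii) If $\bar x\le\theta$, then $B^\kappa\Pr(\tau\le T)\le u^\kappa+N^\kappa\,\mathbb E[\min(\tau,T)-1]$ for all $T$. In particular, $\mathbb E[\tau-1]\ge(B/N)^\kappa$ when $u=0$.*

*(iii) If $\bar x\le\theta$ and $u=0$, then $\mathbb E[m_i(t)\mid\tau>t]\le C_1B^{1-\kappa}$ whenever $\Pr(\tau>t)>0$, where $C_1$ is a constant.*

### C. Policies Comparison via PoA Analysis

**Theorem 1.** *Assume (C1), let $M=1$, and let $\bar x=\theta$ be known. Uniformly over $\rho\in[\rho_0,1)$ and $\ell_0$ above a constant,*
$$C^*=\Theta\big(H\min\{\ell_0,(\ell_0H)^{1-s}\}\big),\qquad C^{(m)}=\Theta\big(H\min\{\ell_0,H\ell_0^{1-s}\}\big).$$
*Consequently,*
$$\sup_{\ell_0}\frac{C^{(m)}}{C^*}=\Theta\big((1-\rho)^{-\kappa}\big),$$
*and this order is attained at every such $\ell_0\ge H^{1/\kappa}$.*

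Myopic users leave when the expected latency reaches about $\ell_0$. The path then goes unobserved, its expected latency keeps growing, and nobody returns. A planner who keeps observing up to level $\ell_0H$ lowers the risk of this loss by a factor of order $H^\kappa$.

The lower bound of 2 in [1] thus improves to an unbounded one for every fixed hazard process satisfying (C1). More accurate reports increase $\kappa$, so they make myopic routing relatively worse.

## IV. Informational Mechanisms and Their Limits

### A. Learning Under Informational Mechanisms

**Definition 1 (threshold mechanism).** For $M=1$ and a level $B$, the platform announces only "take path 1" before the slot $\tau$ of Lemma 3. From $\tau$ onward it discloses everything.

Let $R_i$ be the total number of reports ever received from path $i$.

**Theorem 2.** *Assume (C1), and let $\ell_0$ exceed a constant.*

*(a) For any $M$ and any prior supported on $[\theta,1]$,*
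$$\mathbb ER_i=\begin{cases}O(\ell_0^\kappa)&\text{under the myopic policy},\\ O((\ell_0H)^\kappa)&\text{under the socially optimal policy},\\ O(\ell_0^{\kappa/(1-\kappa)})&\text{under every informational mechanism.}\end{cases}$$

*(b) For $M=1$ and any prior supported on $[0,\theta]$, the myopic policy has $\mathbb ER_1=\Omega(\ell_0^\kappa)$. Users obey the threshold mechanism whenever $N\le B\le B_{\max}:=(L/C_1)^{1/(1-\kappa)}$, and $B=B_{\max}$ gives $\mathbb ER_1=\Omega(\ell_0^{\kappa/(1-\kappa)})$.*

For $M=1$ and $\bar x=\theta$, the myopic bounds match, and so do the mechanism bounds.

Part (a) also limits the learning convergence stated in [1, Proposition 2]. Take a nonatomic prior on $[\theta,1]$. The optimum and every mechanism almost surely receive finitely many reports. The final posterior is then nonatomic, so no estimate converges to $\bar x$ with positive probability.

With one path, the ceiling in Theorem 2 costs only a constant factor.

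**Proposition 1.** *In the setting of Theorem 1, the threshold mechanism with $B=\min\{\ell_0H,B_{\max}\}$ has cost $O(C^*)$.*

### B. Several Stochastic Paths

With several paths, a planner can leave some untouched as reserves. Selfish users are drawn to these empty paths, and a path that has been used must be watched to remain usable. We consider crowds that cannot watch two paths:
$$N>(M-1)^2,\qquad \mu:=\min_{n+n'\le N}\big(\mathbb E\ln A_n+\mathbb E\ln A_{n'}\big)>0, \tag{C2}$$
where $n,n'\ge0$. Let $C^{\rm info}$ be the infimum cost over all informational mechanisms and their equilibria.

**Theorem 3.** *Assume (C1) and (C2), let $M\ge2$, and let $\bar x=\theta$ be known. For every $\varepsilon>0$ there is $\rho_\varepsilon<1$ such that, for each fixed $\rho\in[\rho_\varepsilon,1)$ and all sufficiently large $\ell_0$,*
$$\left|\frac{\ln C^{\rm info}}{\ln\ell_0}-(1-\kappa)\right|\le\frac\varepsilon2,\qquad\left|\frac{\ln C^*}{\ln\ell_0}-(1-\kappa)^M\right|\le\frac\varepsilon2 .$$
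*Hence $C^{\rm info}/C^*=\ell_0^{(1-\kappa)-(1-\kappa)^M\pm\varepsilon}$, and every informational mechanism has infinite PoA for $\rho$ close enough to 1.*

Each reserve multiplies the optimum's exponent by $1-\kappa$. Additional paths do not improve the exponent of any mechanism.

The lower bound uses the fact that the first users know the paths are empty. It rules out a 5/4 guarantee for Bayesian users who know the time slot. The uninformed users of [1] instead evaluate paths at a steady state, and Theorem 3 makes no claim about that behavior.

## V. Numerical Example

Take the coefficients $\alpha_H=1.3$ and $\alpha_L=0.3$ fitted in [1]. For illustration, let $\theta=0.79$. Let $(q_H,q_L)$ be $(0.99,0.01)$ for the full crowd and $(0.8,0.2)$ for smaller crowds. Then
$$\ln a\approx0.086,\qquad \mathbb E\ln A_n\approx0.065\ \ (0<n<N),\qquad \mathbb E\ln A_N\approx-0.031 .$$
So (C1) holds, $\mu\approx0.055$, and $\kappa\approx0.21$.

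With one path, the myopic PoA grows like $(1-\rho)^{-0.21}$, and information design raises the number of reports from about $\ell_0^{0.21}$ to about $\ell_0^{0.27}$. With $N=M=2$ and $\rho$ near 1, the best mechanism loses a factor of about $\ell_0^{0.17}$. This exponent tends to about $0.79$ as $M$ grows with $N>(M-1)^2$.

## Appendix

We drop the index $i$ when only one path is involved.

### A. Proof of Lemma 1

The identity $\mathbb EA_n=a$ is the tower property. For $1\le n\le N$, put
$$r=\frac{q_H(n)-q_L(n)}{q_H(N)-q_L(N)}\in(0,1].$$
Given a full-crowd report, output 1 with probability $q_L(n)-rq_L(N)$ if it is 0, and with probability $q_H(n)+r(1-q_H(N))$ if it is 1. Both numbers lie in $[0,1]$. Under either coefficient, the output has the law of an $n$-user report. Thus $A_n$ is a conditional expectation of $A_N$, and so is $A_0$. Jensen's inequality gives $\mathbb EA_n^\lambda\ge\mathbb EA_N^\lambda$.

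Given $\bar x$ and the history up to the choice of $n(t)$, the pair $(\alpha(t),y(t))$ is independent of $\ell(t)$. The expected latency therefore obeys (1) with $\bar x$ in place of $\theta$. Each $A_n(y)$ increases with $\theta$, which gives the comparison. ∎

We will also use the following monotonicity. For $n\ge1$ we have $A_n(1)>A_n(0)$, and the probability of report 1 increases with $\bar x$. So the expectation of any nondecreasing function of $A_n(y)$ is nondecreasing in $\bar x$.

### B. Proof of Lemma 2

Let $\beta_n=\rho\,\mathbb EA_n^s-1$, which is nonnegative by Lemma 1. At $\rho=1$, if $n\ge1$ and $\beta_n=0$, then strict Jensen gives $\mathbb E\ln A_n<0$. Hence a small $c\in(0,\kappa]$ makes $\beta_n-c\,\mathbb E\ln A_n$ positive for all $1\le n\le N$. By continuity, there are $\rho_0\in(1/a,1)$ and $\delta\in(0,\rho_0]$ such that
$$\beta_n-c\rho\,\mathbb E\ln A_n\ge\delta\qquad(1\le n\le N,\ \rho_0\le\rho\le1).$$

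Define $F(0)=0$ and
$$F(m)=(m/m_0)^s-c\ln(m/m_0)\qquad(m\ge m_0).$$
Since $c\le s$, the function $F$ is nondecreasing, and $1\le F(m)\le(m/m_0)^s$ on $[m_0,\infty)$.

Let $n\ge1$ and $m\ge m_0$, and put $v=(m+n)/m_0\ge1$. Then
$$\begin{aligned}\rho\,\mathbb EF(A_n(m+n))&=(1+\beta_n)v^s-c\rho\ln v-c\rho\,\mathbb E\ln A_n\\&\ge F(m+n)+\delta\ \ge\ F(m)+\delta .\end{aligned}$$
The final bound also holds for $m=0$, since the left side is at least $\rho$. By monotonicity it remains valid for $\bar x\ge\theta$.

Let $B'=\alpha_H(B+N)$ and $G(m)=F(\min\{m,B'\})$. Consider the conditional expectation of $\rho G(m(t+1))-G(m(t))$.

- In a cheap slot the truncation is inactive, so it is at least $\delta$.
- In a dear slot it is at least $-F(B')$.
- In an idle slot $m$ does not decrease, so it is at least $-(1-\rho)F(B')$.

Multiply by $\rho^{t-1}$ and sum over $t\le T$. The sum telescopes to at most $\rho^TF(B')$. Since $F(B')=O(B^s)$, this proves (4). ∎

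### C. Proof of Lemma 3

Extend the process by sending all users to the path forever. Since $(m+N)^s\le m^s+N^s$ and $\rho\,\mathbb EA_N^s=1$, the process
$$\rho^{t-1}m(t)^s-N^s\sum_{r<t}\rho^{r-1}$$
is a supermartingale for $\bar x\le\theta$. Stop it at $\min(\tau,T)$. For $\rho=1$ this gives the inequality in (ii). The bound on $\mathbb E\tau$ follows by letting $T\to\infty$, and is trivial if $\Pr(\tau=\infty)>0$. For $\rho<1$ it gives $\mathbb E\rho^{\tau-1}\le(u^s+N^sH)B^{-s}$.

For $\bar x=\theta$, the conditional mean of $\rho m(t+1)-m(t)$ is at least $(\rho a-1)m(t)$. Up to $\tau$ we have $m(t)\le\alpha_H(B+N)$. Telescoping yields
$$(\rho a-1)\,\mathbb E\sum_{t<\tau}\rho^{t-1}m(t)\le\alpha_H(B+N)\,\mathbb E\rho^{\tau-1},$$
which completes (i).

For (iii), Harris's inequality [12] says that a bounded nondecreasing function and a bounded nonincreasing function of independent variables are nonpositively correlated. Given $\bar x$, the reports are independent. The variable $\min\{m(t),B\}$ is nondecreasing in them, and the indicator of $\tau>t$ is nonincreasing. Therefore
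$$\mathbb E[m(t)\mid\tau>t]\le\mathbb E\min\{m(t),B\},$$
and the right side is largest at $\bar x=\theta$.

Let $\Pi_k$ be a product of $k$ independent copies of $A_N$. Unrolling (1) writes $m(t)$ as a sum of terms distributed as $N\Pi_1,\dots,N\Pi_{t-1}$. By subadditivity of $\min\{\cdot,B\}$,
$$\mathbb E\min\{m(t),B\}\le N\int_0^B\sum_{k\ge1}\Pr(\Pi_k>z)\,dz .$$
It suffices to show that the sum is $O(z^{-\kappa})$. Put $b=\mathbb EA_N^{\kappa/2}<1$.

For $z<1$, Markov's inequality bounds the sum by $z^{-\kappa/2}/(1-b)$. For $z\ge1$, the martingale $\Pi_k^\kappa$ has mean one, so $\Pi_k$ ever exceeds $z$ with probability at most $z^{-\kappa}$. At the first such time it is at most $\alpha_Hz$. From then on, the expected number of times above $z$ is at most
$$\sum_{k\ge0}\Pr(\alpha_H\Pi_k>1)\le\frac{\alpha_H^{\kappa/2}}{1-b}.\qquad∎$$

### D. Proof of Theorem 1

*Lower bounds.* We use (4) with $T=\infty$, so $U_I+U_C+U_D=H$.

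For an arbitrary policy take $B=\ell_0H$. Its cost is at least
$$BU_D+\ell_0U_I=B\big(U_D+(1-\rho)U_I\big)\ge B^{1-s}U_C/C_0 .$$
It is also at least $\ell_0(H-U_C)$. Considering $U_C\ge H/2$ and $U_C<H/2$ separately gives the lower bound on $C^*$.

For the myopic policy take $B=\ell_0+N$, so $U_D=0$. Then (4) gives $U_I\ge H/(1+C_0B^s/H)$. The lower bound follows from $C^{(m)}\ge\ell_0U_I$.

*Upper bounds.* Suppose all users take path 1 before $\tau$, and each later slot has conditional expected cost at most $N(\ell_0+N)$. By Lemma 3(i), the total cost is
$$O\big(H(B^{1-s}+\ell_0HB^{-s})\big). \tag{5}$$
The planner can use $B=\ell_0H$, and the myopic policy has this form with $B=L$. Both costs are also $O(\ell_0H)$. This proves the two estimates.

The ratio of the two minima in the theorem is at most $H^s$, with equality when $\ell_0\ge H^{1/\kappa}$. Moreover $H^s=\Theta(H^\kappa)$, because $s-\kappa=O(1/H)$. For bounded $\ell_0$ the cost ratio is at most $\ell_0+N$, since every user pays at least 1. ∎

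### E. Proof of Theorem 2

(a) Apply Lemma 2 with its parameter $\rho$ set to 1 and a finite $T$. This gives $U_C\le C_0B^\kappa(U_D+1)$. Let $U=U_C+U_D\le T$ be the expected number of reports up to $T$. By Lemma 1, the expected latency is at least $m_i(t)$.

The myopic policy has no dear slots for $B=\ell_0+N$. The optimum has none for $B=N(\ell_0+N)H$, since one dear slot would cost more than using path 0 forever. In both cases $U\le C_0B^\kappa$.

For a mechanism, summing (3) over $t\le T$ gives $BU_D\le N(\ell_0+N)U$. Hence
$$U\le C_0B^\kappa+(C_0B^\kappa+1)\frac{N(\ell_0+N)}B\,U .$$
Take $B$ to be a large constant times $\ell_0^{1/(1-\kappa)}$, so that the coefficient of $U$ on the right is at most $1/2$. Then $U\le2C_0B^\kappa$. Let $T\to\infty$ in all three cases.

(b) Now the expected latency is at most $m(t)$. Myopic users all take path 1 while $m(t)\le L$, so Lemma 3(ii) gives $\mathbb ER_1\ge(L/N)^\kappa$.

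Under the threshold mechanism, the announcement reveals only that $\tau>t$. By Lemma 3(iii), path 1 then has expected cost at most $C_1B^{1-\kappa}+N+V(0)\le\ell_0$. Path 0 costs at least $\ell_0+1$, so everyone obeys. Lemma 3(ii) gives $\mathbb ER_1\ge(B/N)^\kappa$. ∎

### F. Proof of Proposition 1

Users obey by Theorem 2(b), and the cost is $O(\ell_0H)$. If $\ell_0H\le B_{\max}$, then (5) also bounds the cost by $O(H(\ell_0H)^{1-s})$, and Theorem 1 applies.

Otherwise $(\ell_0H)^{1-\kappa}=\Omega(\ell_0)$, so $\ell_0=O(H^{(1-\kappa)/\kappa})$. It follows that $(\ell_0H)^{s-\kappa}=O(1)$. Theorem 1 then gives $C^*=\Omega(\ell_0H)$. ∎

### G. Proof of Theorem 3

Put $\gamma=(5/\mu)\ln(1/\rho)$ and $e_k=(1-s)^k-k\gamma$. Fix $\rho\ge\rho_0$ close enough to 1 that $e_M>0$, and let $\ell_0\to\infty$. We prove
$$\Omega(\ell_0^{e_M})\le C^*\le O(\ell_0^{(1-s)^M}),\qquad \Omega(\ell_0^{e_1-\gamma})\le C^{\rm info}\le O(\ell_0^{1-s}).$$
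The theorem follows, because $s\to\kappa$ and $\gamma\to0$ as $\rho\to1$.

Let $K=N(\ell_0+N)H$. Call path $i$ *dead* if $m_i>K$, and *alive* otherwise. An optimal policy never uses a dead path, so under that policy a dead path stays dead.

**1) Two used paths cannot both survive.** Let $t_1=\lceil(5/\mu)\ln K\rceil$, so that $\rho^{t_1}=\Omega(\ell_0^{-\gamma})$. Suppose that $m_i,m_j\ge m_0$ at some time.

Under any policy, $\ln(m_im_j)$ gains at least $\ln A_{n_i}+\ln A_{n_j}$ in each slot. These terms are bounded and have conditional mean at least $\mu$. By Chebyshev's inequality for their martingale part, their sum over $t_1$ slots is at least $\mu t_1/2$ with probability $1-O(1/t_1)$. In that event,
$$m_im_j\ge m_0^2K^{5/2}>K^2 .$$
Take a union bound over pairs. With probability at least $1/2$, at most one of the paths used so far is alive $t_1$ slots later.

**2) Lower bound for the planner.** A state consists of the values $m_i\in\{0\}\cup[m_0,\infty)$ and the previous allocation. Let $J_k$ be the infimum of the optimal cost over states with at most $k$ alive paths. We show by induction that $J_k=\Omega(\ell_0^{e_k})$ for $k\le M$. Clearly $J_0\ge\ell_0$.

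Follow a deterministic optimal policy from a state with at most $k$ alive paths. If its first slot uses no stochastic path, the cost is at least $\ell_0$. Otherwise fix a stochastic path $i$ used in that slot. Let $\sigma$ be the first slot in which some user takes another path.

In slot $\sigma$, either a user pays at least $\ell_0$ on path 0, or a second initially alive path is used. By Step 1, the cost from $\sigma$ onward is at least
$$\min\{\ell_0,\ \tfrac12\rho^{t_1+1}J_{k-1}\}\ge D:=c_1\ell_0^{e_{k-1}-\gamma}$$
for a small constant $c_1>0$. For large $\ell_0$ we have $D\ge N$.

Apply Lemma 2 with $B=D$ and $T=\infty$ to the policy that fills path $i$ before $\sigma$ and leaves it idle afterwards. Here $U_I=H\,\mathbb E\rho^{\sigma-1}$. With $X=U_D+\mathbb E\rho^{\sigma-1}$, we get
$$H=U_C+U_D+U_I\le(C_0D^s+H)X .$$
The optimal policy therefore costs at least $DX=\Omega(D^{1-s})=\Omega(\ell_0^{e_k})$. This completes the induction, and $C^*\ge J_M$.

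**3) Upper bound for the planner.** Put $B_k=\ell_0^{(1-s)^k}$. With $k$ untouched paths left, send everyone to one of them until its value $m_i$ exceeds $B_{k-1}$, and then move to the next. With none left, use path 0.

Let $W_k$ be the resulting cost. Then $W_0=O(B_0)$, and Lemma 3(i) gives
$$W_k=O\big(B_{k-1}^{1-s}+B_{k-1}^{-s}W_{k-1}\big).$$
By induction $W_k=O(B_k)$, so $C^*=O(B_M)$.

**4) Lower bound for every mechanism.** In slot 1, path 0 is strictly dominated, and stochastic path $i$ costs $n_i+V(0)$. A user who switches to a uniformly random stochastic path faces expected load $1+(N-1)/M$. Summing the equilibrium conditions over users gives
$$\mathbb E\sum_{i=1}^Mn_i(1)^2\le N\Big(1+\frac{N-1}M\Big).$$
The sum is always at least $N^2/M$. It is at least $N^2/(M-1)$ if some stochastic path is empty. Rearranging, all $M$ paths are used in slot 1 with probability at least
$$p=1-\frac{(M-1)^2}N>0 .$$
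Steps 1 and 2 now give $C^{\rm info}\ge\frac p2\rho^{t_1+1}J_1=\Omega(\ell_0^{e_1-\gamma})$.

**5) A matching mechanism.** The platform first relabels the stochastic paths by a secret uniform permutation. Before a constant slot $t_0$, it recommends a pure equilibrium of the full-information slot game on these paths. Such an equilibrium exists because this is a congestion game. Users obey, since path 0 is dominated in these slots for large $\ell_0$. As $N\ge M$, every stochastic path is used in slot 1.

To choose $t_0$, let $S(t)=\max_im_i(t)-\min_im_i(t)$ in this phase. A path $i$ used in slot $t$ has two possible next values. They differ by $\Omega(m_i(t))$, each has probability bounded away from zero, and the outcome is independent of the other paths' reports. Hence
$$\mathbb ES(t+1)=\Omega\big(\mathbb E\min_im_i(t)\big).$$
Also $\mathbb E\max_im_i(t)\ge Na^{t-1}/M$ for $t\ge2$. Together these show that $\mathbb ES(t)$ is unbounded.

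Let $j$ minimize $m_i(t_0)$, and let $Z$ be the average of $m_i(t_0)$ over $i\ne j$. Since $Z-m_j(t_0)\ge S(t_0)/(M-1)$, we can fix $t_0\ge2$, independently of $\ell_0$, with
$$\mathbb E[Z-m_j(t_0)]\ge\frac{aN}{a-1}+N+V(0)+1. \tag{6}$$

From $t_0$ onward, the platform announces only the label $j$, until the first slot $\tau$ with $m_j(\tau)>L$. It then discloses everything. Since $m_j(t_0)$ is bounded by a constant, Lemma 3(i) shows that the cost is $O(\ell_0^{1-s})$.

It remains to check obedience in slot $t=t_0+k<\tau$. Obeying costs at most $L+N+V(0)=\ell_0$, so path 0 is no better. By the secret permutation, any other given stochastic path has expected latency $\mathbb E[a^kZ\mid\tau>t]$. If $a^km_0\ge\ell_0$, that path is no better either.

Otherwise $k=O(\ln\ell_0)$. By Lemma 3(ii), given any history at $t_0$, the probability of $\tau\le t$ is at most $\eta=O(\ell_0^{-\kappa}\ln\ell_0)$. By (1),
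$$\mathbb E\big[m_j(t)\mathbf 1_{\tau>t}\big]\le a^k\Big(\mathbb Em_j(t_0)+\frac{aN}{a-1}\Big).$$
Combining this with (6) gives
$$\mathbb E\big[(a^kZ-m_j(t)-N-V(0))\mathbf 1_{\tau>t}\big]\ge a^k(1-\eta\,\mathbb EZ),$$
which is positive for large $\ell_0$. Thus no user deviates. ∎
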